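# A Short Convergence Proof for a Non-monotone Adaptive Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract** - We give a self-contained proof, based on two short lemmas, of the global convergence theorem of Li, Zhou, Wu and Sun for their non-monotone adaptive trust region method. We assume that the objective is bounded below, its gradient is uniformly continuous on the initial level set, and the model matrices are bounded. With a positive tolerance, as in the original algorithm, the method always stops. With zero tolerance, the gradients tend to zero if the non-monotone weights stay away from one, or if the steps are bounded by a multiple of the gradient norm, as the original proof asserts. A convex example with BFGS matrices shows that this step bound can fail, and that the zero-tolerance statement is false in general when the weights equal one.

**Keywords:** trust region method, adaptive radius, non-monotone technique, global convergence, counterexample.

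## 1. INTRODUCTION

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

for a continuously differentiable function $f$. Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.
- $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$ and $L_0=\{x: f(x)\le f_0\}$.
- $B_k$ is the symmetric model matrix at the iterate $x_k$.

For a radius $\Delta$, a trust region method obtains its trial step from

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd,\quad \text{s.t. } \|d\|\le\Delta. \tag{2}$$

Shi and Guo [2] compute the radius from the current model. They fix $\tau\in(0,1]$ and $\rho\in(0,1)$, and take $q_k\ne0$ with

$$\gamma_k:=-\frac{g_k^Tq_k}{\|q_k\|}\ge\tau\|g_k\|. \tag{3}$$

The successive trial radii are

$$\Delta=\rho^p\,\frac{\gamma_k}{\beta_k},\quad p=0,1,2,\dots,\qquad \beta_k=\frac{q_k^TB_kq_k}{\|q_k\|^2}+i_k, \tag{4}$$

where $i_k$ is the least nonnegative integer that makes $\beta_k$ positive.

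Non-monotone methods compare the trial value with a reference value that may exceed $f_k$. Grippo, Lampariello and Lucidi [3] use the maximum $F_k$ below, and Ahookhosh and Amini [4] use the combination $R_k$:

$$F_k=\max_{0\le i\le\min\{k,M\}}f_{k-i},\qquad R_k=\eta_kF_k+(1-\eta_k)f_k,\qquad 0\le\eta_k\le\eta_{\max}\le1. \tag{5}$$

Li, Zhou, Wu and Sun [1] join (4) with (5). Their main result [1, Theorems 10 and 11] says that the method either stops or satisfies $\gamma_k\to0$ and $\|g_k\|\to0$. By (3), these two limits are equivalent. Their proof, the only one we know for this method, uses eight lemmas, a corollary and a contradiction argument with two cases. Its central ingredient is the identity $\lim f_k=\lim F_k$, quoted from [4]. That identity belongs to the backward induction technique of [3] and relies on the step bound

$$\|d_k\|\le c\|g_k\|\quad\text{for some } c>0 \text{ and all } k. \tag{6}$$

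The bound is quoted as a fact in [1, Lemma 7], whereas Ahookhosh and Ghaderi [5] list it as an assumption for related methods.

Our proof never needs the convergence of $\{f_k\}$. One lemma shows that a large gradient forces a large predicted reduction. A second bounds predicted reductions by $F_k-F_{k+M+1}$, which tends to zero. No outside result is used beyond elementary calculus.

The stopping tolerance matters for the meaning of the theorem. In [1] it is positive, and we prove Theorem 11 of [1] in that form for all admissible parameters. Theorem 10 of [1] speaks of stopping at a stationary point, which corresponds to zero tolerance. In that setting we prove both limits whenever (6) holds, which covers every run to which the original argument applies. We also prove them without (6) when $\eta_{\max}<1$ or $M=0$. Some restriction is unavoidable: with zero tolerance, $\eta_k\equiv1$ and $M\ge2$, the statement is false.

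Several of the ideas have earlier sources. Estimate (7) below is due to Shi and Guo. Looking at the step that attains the window maximum goes back to [3], and Kamandi and Amini [6] use it to obtain $\liminf\|g_k\|=0$ for a related adaptive method. A geometric discount similar to the one in Lemma 2 occurs in Ulbrich's analysis [7] of reference values that are weighted means. Our treatment of (6) adapts Dai's argument [8] for line searches with a Lipschitz gradient. A different route is taken by Ding, Tran and Vicente [9], who build merit functions for the maximum rule in direct search and bound the time until the first small gradient.

Section 2 states the method and shows that it is well defined. Section 3 contains the convergence proof and the counterexample, and Section 4 concludes.

## 2. THE ADAPTIVE TRUST REGION METHOD

We work under two assumptions.

**(H1)** $f$ is bounded below, and $g$ is uniformly continuous on $L_0$.

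**(H2)** There is a constant $M_0$ with $\|B_k\|\le M_0$ for all $k$.

These follow from the assumptions of [1], where $f$ is twice continuously differentiable and $g$ is uniformly continuous on an open convex set containing $L_0$. We may take $M_0\ge1$. Then $0<\beta_k\le M_0$, because $\beta_k\le1$ whenever $i_k\ge1$.

**Algorithm 1** (Li, Zhou, Wu and Sun [1])

**Step 1** Take $x_0$, $B_0$, constants $\mu,\rho\in(0,1)$ and $\tau\in(0,1]$, an integer $M\ge0$ and a tolerance $\varepsilon_0\ge0$. Put $k=0$.

**Step 2** Stop if $\|g_k\|\le\varepsilon_0$.

**Step 3** Pick $q_k$ satisfying (3), form $R_k$ by (5), and put $p=0$.

**Step 4** Let $d$ solve (2) with the radius (4), and put $P=m_k(0)-m_k(d)$.

**Step 5** If $R_k-f(x_k+d)<\mu P$, increase $p$ by one and return to Step 4.

**Step 6** Put $d_k=d$, $pred_k=P$ and $x_{k+1}=x_k+d_k$. Form a symmetric $B_{k+1}$, for instance by a quasi-Newton update. Increase $k$ by one and return to Step 2.

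Here $p$ restarts at each iterate, $q_k$ stays fixed while the radius shrinks, and the sign in (4) makes the radius positive. The printed description in [1] is imprecise on these points, and we follow the conventions used in the proof of its Theorem 10.

**Lemma 1** Suppose that (H1) and (H2) hold. For every $\varepsilon>0$ there is $\sigma>0$, independent of $k$, with the following property. If $x_k\in L_0$ and $\|g_k\|\ge\varepsilon$, then the loop of Steps 4 and 5 ends, and $pred_k\ge\sigma$.

**Proof.** Every trial radius satisfies $\beta_k\Delta\le\gamma_k$. Comparing $d$ with the feasible point $\Delta q_k/\|q_k\|$ gives

$$P\ge\gamma_k\Delta-\tfrac12\beta_k\Delta^2\ge\tfrac12\gamma_k\Delta\ge\tfrac12\tau\varepsilon\Delta. \tag{7}$$

By (H1), there is $\delta>0$ such that

$$\|g(y)-g(x)\|+\tfrac12M_0\delta<\tfrac12(1-\mu)\tau\varepsilon\qquad\text{for } x,y\in L_0,\ \|y-x\|\le\delta. \tag{8}$$

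We claim that a trial with $\Delta\le\delta$ is accepted. Let $t$ be the largest number in $[0,1]$ with $f(x_k+td)\le f_k-\mu tP$. Then $y=x_k+td$ lies in $L_0$. Since $g_k^Td=-P-\frac12d^TB_kd$, inequalities (7) and (8) give

$$g(y)^Td\le-P+\big(\|g(y)-g_k\|+\tfrac12M_0\delta\big)\Delta<-\mu P.$$

If $t<1$, this would allow $t$ to be increased. Hence $t=1$, and the claim follows from $f_k\le R_k$.

The loop therefore ends. Taking $x=y$ in (8) shows that $\delta<\tau\varepsilon/M_0\le\gamma_k/\beta_k$. So the first radius and all rejected radii exceed $\delta$, and the accepted radius exceeds $\rho\delta$. By (7), we may take $\sigma=\frac12\tau\varepsilon\rho\delta$. ∎

An accepted step gives $f_{k+1}\le R_k\le F_k$, hence $f_{k+1}\le F_{k+1}\le F_k$. By induction, the algorithm is well defined, its iterates lie in $L_0$, and $\{F_k\}$ is nonincreasing. In an infinite run $\{F_k\}$ converges by (H1), so

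$$D_k:=F_k-F_{k+M+1}\to0. \tag{9}$$

## 3. GLOBAL CONVERGENCE

Put $\theta=1-\eta_{\max}$, with the convention $0^0=1$. We measure all later function values from the fixed level $F_k$. Each step keeps at least the fraction $\theta$ of the gap below this level.

**Lemma 2** Suppose that (H1) and (H2) hold and the run is infinite. For every $k$ there is an index $j(k)\in\{k,\dots,k+M\}$ such that

$$\mu\,pred_{j(k)}\le D_k\qquad\text{and}\qquad\mu\,\theta^M pred_k\le D_k. \tag{10}$$

**Proof.** For $j\ge k$ we have $f_j\le F_j\le F_k$. Step 5 and (5) therefore give

$$F_k-f_{j+1}\ \ge\ F_k-R_j+\mu\,pred_j\ \ge\ \theta\,(F_k-f_j)+\mu\,pred_j .$$

Both terms on the right are nonnegative. So $F_k-f_{j+1}$ is at least $\mu\,pred_j$ and, by induction on $j$, at least $\mu\theta^{j-k}pred_k$. Now choose $j=j(k)\in\{k,\dots,k+M\}$ with $f_{j+1}=F_{k+M+1}$. ∎

**Theorem 3** Suppose that (H1) and (H2) hold.

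(a) Every infinite run of Algorithm 1 satisfies $\min_{k\le j\le k+M}\|g_j\|\to0$. In particular, the algorithm stops after finitely many iterations if $\varepsilon_0>0$.

(b) If $\eta_{\max}<1$, or $M=0$, or (6) holds, then every infinite run satisfies

$$\lim_{k\to\infty}\|g_k\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\frac{-g_k^Tq_k}{\|q_k\|}=0. \tag{11}$$

**Proof.** By (9) and (10), $pred_{j(k)}\to0$. Lemma 1 then gives $g_{j(k)}\to0$, which proves (a).

If $\eta_{\max}<1$ or $M=0$, then $\theta^M>0$. Now (9) and (10) give $pred_k\to0$, and Lemma 1 gives $g_k\to0$.

If (6) holds, then $g_{j(k)}\to0$ implies $d_{j(k)}\to0$, and so $g_{j(k)+1}\to0$ by uniform continuity. Repeating this gives $\max_{0\le i\le M}\|g_{j(k)+i}\|\to0$. One of the indices $j(k)+i$ equals $k+M$, so again $g_k\to0$.

The second limit in (11) follows from $0\le\gamma_k\le\|g_k\|$. ∎

This completes the convergence proof. The rest of the section serves only to show that the condition in (b) cannot be deleted. In one dimension, the BFGS, DFP and SR1 formulas all reduce to

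$$B_{k+1}=\frac{g_{k+1}-g_k}{x_{k+1}-x_k}. \tag{12}$$

**Proposition 4** Let $\varepsilon_0=0$, $\eta_k\equiv1$, $M\ge2$ and $\mu,\rho\in(0,1)$. There is a nonnegative convex function $f\in C^2(R)$ with bounded $f''$, and a run of Algorithm 1 with $q_k=-g_k$ and the update (12), such that the $B_k$ are positive and bounded and $g_{3k}=1$ for all $k$.

**Proof.** *The points.* Let $u_j=1+1/j$ and $v_{20}=0$. For $j\ge20$ define

$$a_j=\frac{u_j-v_j}{j^2},\quad w_j=\frac{v_j+a_ju_{j-1}}{1+a_j},\quad b_j=\frac{u_j-w_j}{j^2},\quad v_{j+1}=\frac{w_j+b_ju_j}{1+b_j}. \tag{13}$$

Then

$$w_j-v_j=\frac{(u_j-v_j)(u_{j-1}-v_j)}{j^2(1+a_j)},\qquad v_{j+1}-w_j=\frac{(u_j-w_j)^2}{j^2(1+b_j)}.$$

While the points $v_j,w_j$ stay in $[0,\frac14]$, each factor in these numerators lies in $[0.75,1.06]$, and $0<a_j,b_j<0.003$. Each increment then lies between $1/(2j^2)$ and $2/j^2$. Since $\sum_{j\ge20}4/j^2<4/19<\frac14$, induction shows that these bounds always hold. Thus $v_{20}<w_{20}<v_{21}<\cdots$ increases to a limit $z<\frac14$.

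By (13), $b_j>a_{j+1}$, and both $j^2b_j$ and $j^2a_{j+1}$ tend to $1-z$. Hence

$$0<s_j:=\frac{b_j-a_{j+1}}{v_{j+1}-w_j}\le2j^2(b_j-a_{j+1})\to0.$$

*The function.* Put $g(x)=(x-u_j)/j^2$ on $[v_j,w_j]$, so that $g(v_j)=-a_j$ and $g(w_j)=-b_j$. Use the formula with $j=20$ also for $x<0$.

On $[w_j,v_{j+1}]$, let $g'$ be positive and continuous, with end values $j^{-2}$ and $(j+1)^{-2}$, mean value $s_j$, and maximum at most $j^{-2}+2s_j$. A function that is linear on two sufficiently short end intervals and constant between them will do. Then $g$ is increasing and $C^1$ on $(-\infty,z)$, and both $g$ and $g'$ tend to $0$ as $x\uparrow z$.

Extend $g$ to a nondecreasing $C^1$ function on $R$ with $g(z)=g'(z)=0$ and $g=1$ on $[\frac13,\infty)$. The function $f(x)=\int_z^xg(t)\,dt$ is nonnegative, convex and $C^2$, and $f''$ is bounded.

*The run.* Take $x_0=u_{19}$ and $B_0=1/u_{19}$. When $B_k>0$, the first radius is $|g_k|/B_k$, the trial step is $d=-g_k/B_k$, and $P=\frac12|g_k||d|$. As long as first trials are accepted, the algorithm is therefore the secant method for $g=0$. By (13), its iterates are

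$$u_{19},\ v_{20},\ w_{20},\ u_{20},\ v_{21},\ w_{21},\ u_{21},\ \dots$$

All the secant slopes (12) are positive and at most $\sup f''$.

It remains to check acceptance. At the iterates $u_{j-1}$, $v_j$ and $w_j$ we have $R_k\ge f(u_{j-1})>\frac23$, because $M\ge2$ and $\eta_k=1$. The steps from $u_{j-1}$ and $v_j$ have $P<0.53$. They end in $[0,z]$, where $f\le za_{20}<0.001$, so both are accepted. The step from $w_j$ to $u_j$ is accepted because

$$P=\frac{(u_j-w_j)^2}{2j^2}<\frac1{j^2}<u_{j-1}-u_j=f(u_{j-1})-f(u_j)\le R_k-f(u_j).$$

Thus $x_{3k}=u_{19+k}$ and $g_{3k}=1$. ∎

This example satisfies the assumptions (H1) and (H2) of [1], and both limits in (11) fail. Moreover, $|d_k|/|g_k|=j^2$ at $x_k=w_j$, and $\{f_k\}$ does not converge. So Lemmas 7 and 8 of [1] also fail for this run.

## 4. CONCLUSIONS AND FUTURE WORKS

The convergence of Algorithm 1 follows from a lower bound on the predicted reduction and a one-line recursion for $F_k-f_j$. The proof needs no second-order error estimate and no convergence of $\{f_k\}$, and a single lemma treats both the inner loop and the size of the accepted radius.

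Under (H1) and (H2), the method stops for every positive tolerance. With zero tolerance, its gradients tend to zero if $\eta_{\max}<1$, if $M=0$, or if (6) holds, and they need not do so if $\eta_k\equiv1$ and $M\ge2$. Proposition 4 does not treat $M=1$. It would be of interest to decide that case for specific quasi-Newton updates.
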